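# PCS: Minimax-Optimal Verifiable Federated Unlearning via Probe-Corrected Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated deletion is cheap to certify when the replacement model is a public linear combination of vectors committed during training. The zkFU framework uses such a model and bounds its distance to retraining by $O(\Lambda\alpha)$. Here $\alpha$ is the removed client weight, and $\Lambda=L_\Delta\eta GT^2$ for $T$ rounds of $L_\Delta$-Lipschitz updates bounded by $\eta G$, with $L_\Delta T=O(1)$. We introduce **probe-corrected subtraction (PCS)**, which removes this error floor. PCS collects $B$ additional client updates during training, before any request is known, and contacts no client at deletion time. Under the same Lipschitz condition, for $B>1/\alpha$, its root-mean-square error on every request of weight $\alpha\le1/2$ is

$$O\Big(\Lambda\alpha\sqrt{\ln(1/\alpha)/\ln B}\Big).$$

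For update maps with $s$ orders of smoothness, the error is

$$O\Big(\Lambda\Big[\sqrt{\alpha/B}+\big(\alpha\sqrt{\ln(1/\alpha)/\ln B}\big)^{s}\Big]\Big).$$

The constants do not depend on the number of clients or the model dimension, and the zero-knowledge circuit is unchanged. We prove that both terms are optimal for every fixed $\alpha\le1/32$ and $B$, once the federation and the dimension are large. The logarithmic term is necessary even for gradient descent on fixed convex losses, and even when only storage is limited.

## 1 Introduction

Federated unlearning asks a server to approximate the model that would have been trained without a set of clients. The zkFU framework (Anonymous, 2027) makes this step auditable. Clients commit to their updates during training. On a request $\mathcal F$, the server applies trace-consistent gradient subtraction (TCGS), which drops the updates of $\mathcal F$ and rescales the others. The result, called the *seed*, is linear in committed vectors. A circuit of size $O(d)$ therefore certifies it for a model with $d$ parameters.

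The difficulty is accuracy. The retained updates were computed along a trajectory that $\mathcal F$ influenced. Theorem 1 of zkFU bounds the resulting mismatch by $O(L_\Delta\eta GT^2a_{\mathcal F})$, where $a_{\mathcal F}$ is the removed weight. When $L_\Delta T$ is a positive constant, the untouched model satisfies a bound of the same order. Taylor corrections need additional derivatives, and a correction of fixed order leaves an error floor of its own. Training a counterfactual model for every request in advance takes exponentially many runs in the number $N$ of clients.

We propose **PCS**, which estimates the mismatch from a small pool of auxiliary runs shared by all requests. The main observation is that removing a large set resembles removing $m$ of its members with amplified weights. A random $m$-tuple of clients lies inside a request of weight $\alpha$ with probability $\alpha^m$, whatever $N$ is. Reweighting the pool by public likelihood ratios then gives a correction that is still linear in committed vectors. We also show that the resulting trade-off between effort and error is optimal.

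Our contributions are:

1. **Vanishing mismatch without added smoothness.** PCS improves the zkFU bound by any factor $\varepsilon\in(0,1)$ using $(1/\alpha)^{O(1/\varepsilon^2)}$ additional client updates. This number is independent of $N$, $T$, and $d$.
2. **A rate for every order of smoothness.** Theorem 1 covers all budgets and all integer orders $s\ge1$. For $s\ge2$, the error first falls polynomially to order $\Lambda\alpha^s$ and then continues to zero.
3. **The same certificate.** Only the verifier's public aggregation coefficients change (Proposition 3).
4. **Matching lower bounds.** Theorem 4 determines the minimax error up to constants for large federations and models. It also shows that the ordinary trace alone cannot improve the order of the zkFU bound.

## 2 Related Work

**Trace-based and expansion-based removal.** Subtraction of historical updates goes back to Wu et al. (2022). Our closest predecessor is zkFU, from which we take TCGS, the mismatch identity, and the certificate. Hara et al. (2019) and Qiao et al. (2025) linearize the training trajectory, and the latter store one correction vector per example. For smooth strongly convex minimization, a Newton step has error quadratic in the removed fraction (Sekhari et al., 2021). Giordano et al. (2019) analyze expansions of any fixed order for estimating equations. At a fixed level of smoothness, these expansion bounds do not improve with more precomputation.

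Gunn (2026) obtains prediction error $\varepsilon$ at the cost of $\tilde O(\varepsilon^{-2})$ training runs. His stability assumption requires decay of the Taylor coefficients of all orders of the measured training output. We assume only finitely many derivatives of the individual update maps, possibly none. Our lower bound shows that overhead polynomial in $1/\varepsilon$ is impossible on this class.

**Other optimality results.** Van Waerebeke et al. (2026) use variance reduction with data access after the request. Regehr et al. (2026) study minimax excess risk for strongly convex unlearning. Memory requirements are studied for hypothesis classes by Ghazi et al. (2023) and Cherapanamjeri et al. (2025), and for forget-only Rényi unlearning by Radić et al. (2026). We study parameter distance to retraining as a function of the work done before the request.

**Techniques.** Our ingredients have established origins:

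- Sparsifying an average by sampling is Maurey's empirical method (Pisier, 1981).
- Cancelling bias across sample sizes is the generalized jackknife (Jiao & Han, 2017; Koltchinskii, 2022).
- Our auxiliary runs use randomized Euler steps (Kruse & Wu, 2017), a cached trajectory (Wu et al., 2020), and control variates (Johnson & Zhang, 2013).
- Our tree estimator adapts branching representations of differential equations (Henry-Labordère et al., 2016; Penent & Privault, 2022).
- Hiding independent perturbations on disjoint supports is standard in information-based complexity (Novak, 1988).

Our contribution is the request-independent construction built from these tools and the sharp rate it attains.

## 3 Preliminaries

**FedAvg trace.** Clients $i=1,\dots,N$ have weights $a_i>0$ that sum to one. Fix all local randomness, and let $\Delta_i^t:\mathbb R^d\to\mathbb R^d$ be client $i$'s update map in round $t\in\{0,\dots,T-1\}$. For possibly signed weights $w$ that sum to one, define

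$$\theta_0^w=\theta_0,\qquad \theta_{t+1}^w=\theta_t^w+\sum_iw_i\Delta_i^t(\theta_t^w).$$

The actual run is $\theta_t=\theta_t^a$. Its *trace* consists of these states and the vectors $\Delta_i^t(\theta_t)$. For a request $\mathcal F$, put $a_{\mathcal F}=\sum_{i\in\mathcal F}a_i$ and $\bar a_i=a_i\mathbf 1[i\notin\mathcal F]/(1-a_{\mathcal F})$. The retrained model is $\theta^*_{\setminus\mathcal F}=\theta_T^{\bar a}$.

**Trajectory mismatch.** Write

$$U_i^t=\sum_{t'<t}\Delta_i^{t'}(\theta_{t'}),\qquad h_i^t(x)=\Delta_i^t(\theta_t+x)-\Delta_i^t(\theta_t).$$

Then $\theta_t^w-\theta_t=b_t(w)+z_t(w)$, where

$$b_t(w)=\sum_i(w_i-a_i)U_i^t,\qquad z_t(w)=\sum_{t'<t}\sum_jw_jh_j^{t'}\big(b_{t'}(w)+z_{t'}(w)\big).\tag{1}$$

The TCGS seed is $\theta_{\rm tcgs}=\theta_T+b_T(\bar a)$. Hence

$$\theta^*_{\setminus\mathcal F}=\theta_{\rm tcgs}+z_T(\bar a).\tag{2}$$

**Commitments.** Vector Pedersen commitments $\mathsf{Com}(v;r)$ are hiding, binding under the discrete-log assumption, and linear in $(v,r)$. As in zkFU, accuracy is analyzed in real arithmetic for an honest run, and the certificate concerns the encoded linear relation.

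## 4 Problem Formulation

A *probe* is one evaluation $\Delta_i^t(\theta)$ at a client, round, and point chosen by the server. It costs one local update, so ordinary training costs the same as $NT$ probes.

A *server-only scheme with budget $B$* observes the trace and makes at most $B$ probes in expectation, possibly adaptively. It then receives $\mathcal F$ and outputs $\hat\theta_{\mathcal F}$ without further probes. Its error is

$$\mathrm{err}(\mathcal F)=\big(\mathbb E\|\hat\theta_{\mathcal F}-\theta^*_{\setminus\mathcal F}\|^2\big)^{1/2},$$

where the expectation is over the scheme's coins. Vector norms are Euclidean unless marked, and derivatives carry operator norms. We abbreviate

$$L=L_\Delta,\qquad g=\eta G,\qquad R=gT,\qquad \Lambda=LTR=L_\Delta\eta GT^2.$$

**Assumption 1 (Bounded update maps of order $s$).** *For an integer $s\ge1$, every $\Delta_i^t$ is $s-1$ times continuously differentiable and satisfies $\|\Delta_i^t(\theta)\|\le g$. For $0\le r\le s-1$, the derivative $D^r\Delta_i^t$ is $LR^{-r}$-Lipschitz.*

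For $s=1$, this is the boundedness and Lipschitz assumption of zkFU. We impose it on all clients because the request is not known in advance. For larger $s$, the length $R$, which bounds the distance travelled in training, sets the units.

We work in zkFU's stable regime $LT\le\kappa$, for an arbitrary fixed $\kappa>0$. Throughout, $c$ and $C$ denote positive constants that depend only on $s$ and $\kappa$.

## 5 PCS Protocol

During training, public coins determine which clients are probed in which rounds. Each probe point in round $t$ depends only on earlier rounds, so the server can send it together with $\theta_t$. Clients commit to their answers as they do to ordinary updates. The trajectory $\theta_t$ is unaffected. The server condenses the answers into at most $B$ vectors.

On a request $\mathcal F$, the server releases

$$\theta_{\rm pcs}=\theta_{\rm tcgs}+E_{\mathcal F}.\tag{3}$$

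The correction $E_{\mathcal F}$ estimates $z_T(\bar a)$. It is a linear combination of the stored vectors, with coefficients determined by $\mathcal F$, the public parameters, and the public coins.

**Sequential requests.** Successive requests are served by applying (3) to their union. They reuse the same stored vectors.

## 6 The PCS Seed

Stages 1 and 2 build two pools during training. Stage 3 chooses the correction once the request is known. Stage 2 is omitted when $s=1$.

### 6.1 Stage 1: Sparse Shadow Runs

Fix a level $\alpha\le1/2$ and put $\tau=\alpha/(1-\alpha)$. For a distribution $\nu$ on clients, let

$$w(\nu)=a+\tau(a-\nu).$$

These weights satisfy $\|w-a\|_1\le4\alpha$ and $\|w\|_1\le3$.

A *shadow run* approximates $z_T(w)$ with $q$ probes. For $l=1,\dots,q$, independently draw $\xi_l$ uniformly from $[(l-1)/q,l/q)$ and a client $j_l$ with probabilities $|w_j|/\|w\|_1$. Set $t_l=\lfloor T\xi_l\rfloor$ and iterate

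$$\hat z_0=0,\qquad \hat z_{t+1}=\hat z_t+\frac{T\|w\|_1}{q}\sum_{l:\,t_l=t}\operatorname{sgn}(w_{j_l})\,h_{j_l}^t\big(b_t(w)+\hat z_t\big).\tag{4}$$

Fix integers $m,J\ge1$. For $v\le J$ and $l\le s$, draw a tuple $S_{v,l}$ of $lm$ independent clients from $a$. Run (4) with $w(\nu)$, where $\nu$ is the empirical distribution of the tuple, and store $Z_{v,l}=\hat z_T$. All runs use independent coins.

For a request with $a_{\mathcal F}\le\alpha$, define

$$\mu=a+(a-\bar a)/\tau.\tag{5}$$

On $\mathcal F$ we have $\mu_i=a_i/\alpha$. Outside $\mathcal F$ we have $0\le\mu_i\le a_i$, because $a_{\mathcal F}/(1-a_{\mathcal F})\le\tau$. Thus $\mu$ is a probability distribution with $\mu_i/a_i\le1/\alpha$ and $w(\mu)=\bar a$. The shadow correction is

$$E_{\mathcal F}^{\rm sh}=\frac1J\sum_{v=1}^J\sum_{l=1}^s\gamma_l\Big(\prod_{i\in S_{v,l}}\frac{\mu_i}{a_i}\Big)Z_{v,l},\qquad \gamma_l=\prod_{\substack{1\le l'\le s\\ l'\ne l}}\frac{l}{l-l'}.\tag{6}$$

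The product over $S_{v,l}$ counts multiplicities. It changes the sampling law from $a$ to $\mu$. The coefficients $\gamma_l$ cancel the leading bias caused by using short tuples.

### 6.2 Stage 2: Random Taylor Trees

For $s\ge2$ and small budgets, it is cheaper to sample terms of a Taylor expansion of (1). Put $\varrho_i=\bar a_i/a_i$ and $p=1/(2s)$. Three procedures return pairs $(\omega,Z)$ of a scalar and a vector.

- **Leaf$(t)$.** Draw $i\sim a$ and return $(\varrho_i-1,\ U_i^t)$.
- **Node$(t)$.** If $t=0$, return $(0,0)$. Otherwise independently draw $j\sim a$, a uniform $t'\in\{0,\dots,t-1\}$, and a uniform $r\in\{1,\dots,s-1\}$. Make $r$ independent calls to Tree$(t')$, with results $(\omega_l,Z_l)$, and return
$$\Big(\frac{t(s-1)}{r!}\,\varrho_j\prod_{l=1}^r\omega_l,\quad D^r\Delta_j^{t'}(\theta_{t'})[Z_1,\dots,Z_r]\Big).$$
- **Tree$(t)$.** With probability $p$, call Node$(t)$ and divide its scalar by $p$. Otherwise call Leaf$(t)$ and divide its scalar by $1-p$.

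Each derivative is implemented by a finite difference with at most $2^{s-1}$ probes (Appendix A.4). Only the scalars depend on $\mathcal F$, so the vectors can be computed during training. The tree correction $E_{\mathcal F}^{\rm tr}$ is the average of $\omega Z$ over $J'$ independent calls to Node$(T)$.

### 6.3 Stage 3: Selection and the Mismatch Bound

Given $B$, build a shadow pool at every level $\alpha\in\{1/2,1/4,\dots\}$ with $\alpha^{-12s}\le B$, using

$$m=\Big\lfloor\frac{\ln B}{12s\ln(1/\alpha)}\Big\rfloor,\qquad J=q=\lceil B^{1/3}\rceil.\tag{7}$$

If $s\ge2$, also build $J'=\lfloor B/2^{s+1}\rfloor$ trees. Put $\alpha_0=2^{-s-2}e^{-4s^3\kappa^2}$. For a request with $a_{\mathcal F}\le1/2$, let $\alpha$ be the power of two in $[a_{\mathcal F},2a_{\mathcal F})$ and apply the first rule that fits:

1. If $\alpha^{-12s}\le B$, use $E_{\mathcal F}^{\rm sh}$ at level $\alpha$.
2. If $s\ge2$, $a_{\mathcal F}B>1$, and $a_{\mathcal F}\le\alpha_0$, use $E_{\mathcal F}^{\rm tr}$.
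3. Use $E_{\mathcal F}=0$.

Larger requests are served by TCGS. Define the rate

$$\varphi_s(\alpha,B)=\begin{cases}\alpha,&B\le1/\alpha,\\[4pt] \sqrt{\dfrac{\alpha}{B}}+\left(\alpha\sqrt{\dfrac{\ln(1/\alpha)}{\ln B}}\right)^{s},&B>1/\alpha.\end{cases}$$

**Theorem 1 (PCS trajectory-mismatch bound).** *Suppose Assumption 1 holds and $LT\le\kappa$. For every $B\ge0$, PCS is a server-only scheme with budget $B$ that stores at most $B$ vectors beyond those of TCGS. Every request with $0<a_{\mathcal F}\le1/2$ satisfies*

$$\big(\mathbb E\|\theta_{\rm pcs}-\theta^*_{\setminus\mathcal F}\|^2\big)^{1/2}\le C\,L_\Delta\eta GT^2\,\varphi_s(a_{\mathcal F},B).$$

Appendix A contains the proof.

**Lipschitz updates.** For $s=1$, the logarithmic term dominates, since $\ln B/\ln(1/\alpha)\le1+\ln(\alpha B)/\ln2\le3\alpha B$ when $B>1/\alpha$. The zkFU bound is therefore multiplied by $O\big(\sqrt{\ln(1/a_{\mathcal F})/\ln B}\big)$. For fixed $a_{\mathcal F}$ and $B=\sqrt{NT}$, both this factor and the relative client overhead tend to zero as $NT$ grows.

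**Smooth updates.** Let $s\ge2$ and remove $k$ of $N$ equally weighted clients. The zkFU bound is $O(L_\Delta\eta GT^2k/N)$. With $B=NT$, which at most doubles the expected client work, PCS attains

$$O\Big(L_\Delta\eta G\big[T^{3/2}\sqrt k/N+T^2(k/N)^s\big]\Big).$$

Theorem 1 treats requests chosen independently of the public coins. A larger pool also covers requests chosen after seeing the coins and earlier seeds.

**Corollary 2 (All requests simultaneously).** *Let $s=1$ and $\delta\in(0,1)$, and multiply $J$ in (7) by $K=\lceil N+\ln(1/\delta)\rceil$. PCS then makes at most $KB$ probes. With probability at least $1-\delta$, all requests with $0<a_{\mathcal F}\le1/2$ satisfy $\|\theta_{\rm pcs}-\theta^*_{\setminus\mathcal F}\|\le C\Lambda\varphi_1(a_{\mathcal F},B)$.*

## 7 ZK Certificate and Security

The zkFU circuit checks that a witness $W$ opens an aggregate commitment, that the released seed $\theta$ opens its own commitment, and that

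$$\theta=\theta_T+\frac{a_{\mathcal F}(\theta_T-\theta_0)-W}{1-a_{\mathcal F}}.\tag{8}$$

TCGS corresponds to $W_{\mathcal F}=\sum_{i\in\mathcal F}a_iU_i^T$. PCS corresponds to $W'_{\mathcal F}=W_{\mathcal F}-(1-a_{\mathcal F})E_{\mathcal F}$.

**Proposition 3 (PCS certificate security).** *Assume that the commitments are hiding and binding, and that the proof system is complete, knowledge-sound, and zero-knowledge. Fix an encoding of the vectors and public coefficients. Then the $O(d)$ circuit of zkFU gives a complete, sound, and zero-knowledge certificate for the encoded PCS seed.*

*Proof.* By (4), each shadow vector is a public linear combination of committed probe answers and ordinary updates. Each tree vector is a finite difference of committed answers. Hence $W'_{\mathcal F}$ is a public linear combination of committed vectors, and the verifier computes its commitment homomorphically.

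An honest server obtains the opening by the same combination, which gives completeness. From an accepting prover one extracts an opening $W$ satisfying (8). Binding forces $W=W'_{\mathcal F}$ except with negligible probability, which gives soundness. The simulator of the proof system gives zero knowledge relative to the public statement. ∎

The public statement determines $W'_{\mathcal F}$, just as it determines $W_{\mathcal F}$ in zkFU. Public aggregation involves $O(B)$ additional commitments.

## 8 Lower Bounds

Take uniform weights and requests of at most $k$ clients, and put $\alpha=k/N$. Let $\mathcal E_s(B)$ be the infimum, over server-only schemes with budget $B$, of the largest error over these requests and all instances satisfying Assumption 1. The competing schemes need not be linear or verifiable.

**Theorem 4 (Limits of server-only deletion).** *Let $T\ge2$, $0<LT\le\kappa$, and $0<\alpha\le1/32$.*

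*(a) If $B\le NT/(54\alpha)$ and $d\ge1/\alpha$, then*
$$\mathcal E_s(B)\ge c\Lambda\min\{\alpha,\sqrt{\alpha/B}\}.$$

*(b) If $1/\alpha\le B\le\alpha^{-k/16}$ and $d\ge5\alpha^{-1}\ln B$, then*
$$\mathcal E_s(B)\ge c\Lambda\big(\alpha\sqrt{\ln(1/\alpha)/\ln B}\big)^s.$$
*This holds even when $\Delta_i^t=-\eta\nabla f_i$ for convex losses $f_i$ that do not depend on $t$.*

*(c) Under the conditions of (b), the same bound holds for schemes that make unlimited probes but keep only a $\lfloor Bd\rfloor$-bit string in addition to the trace and their coins.*

Appendix B contains the proof. At $B=0$, part (a) says that TCGS has the optimal order among schemes that use only the trace. Combining Theorems 1 and 4 gives the rate with probes.

**Corollary 5 (Minimax rate).** *When the conditions of both (a) and (b) hold,*

$$\mathcal E_s(B)=\Theta\big(L_\Delta\eta GT^2\,\varphi_s(\alpha,B)\big).$$

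*For $s=1$, the conditions of (b) suffice.*

For fixed $\alpha\le1/32$ and $B\ge1/\alpha$, all conditions hold once $N$ and $d$ are large. In particular, under the original Lipschitz assumption and for small $\varepsilon$, the budget needed for error $\varepsilon\Lambda\alpha$ uniformly in $N$ and $d$ is $(1/\alpha)^{\Theta(1/\varepsilon^2)}$.

## 9 Conclusion

PCS removes the error floor of trace subtraction while keeping deletion server-only and leaving the certificate circuit intact. Request-independent probes give vanishing error under a Lipschitz condition alone, and additional smoothness gives an initial phase of polynomial decay. For large federations and models, the lower bounds show that both phases are optimal up to constants.

## A PCS Approximation Error

We use the discrete Grönwall inequality in the following form. If $e_t\le M+\sum_{t'<t}\lambda_{t'}e_{t'}$ for all $t$, with all quantities nonnegative, then $e_t\le M\exp(\sum_{t'<t}\lambda_{t'})$.

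Assumption 1 gives $\|D^r\Delta_i^t\|\le LR^{1-r}$ for $1\le r<s$. It also gives the Taylor bound

$$\Big\|\Delta_i^t(\theta+x)-\sum_{r=0}^{s-1}\frac1{r!}D^r\Delta_i^t(\theta)[x^{\otimes r}]\Big\|\le LR^{1-s}\|x\|^s.\tag{9}$$

### A.1 Accuracy of One Shadow Run

**Lemma 6.** *Let $\alpha\le1/2$, let $w$ sum to one with $\|w-a\|_1\le4\alpha$, and put $A=12e^{3\kappa}\alpha\Lambda$. Then $\|z_T(w)\|\le A$, and $\|\hat z_T\|\le A$ for every outcome of the coins. Moreover,*

$$\mathbb E\|\hat z_T-z_T(w)\|\le4e^{3\kappa}A/\sqrt q.$$

*Proof.* Let $H^t=\sum_jw_jh_j^t$, and write the increment in (4) as $\hat H^t(b_t+\hat z_t)$. Both $H^t$ and $\hat H^t$ vanish at zero. For either family, the Lipschitz constants sum over $t$ to at most $3LT$.

Since $\|b_t\|\le4\alpha R$, Grönwall's inequality bounds both $x_t=b_t+z_t$ and $b_t+\hat z_t$ by $4e^{3\kappa}\alpha R$ in norm. Multiplying by $3LT$ proves the first two claims.

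Put $\Xi_t=\sum_{t'<t}(\hat H^{t'}-H^{t'})(x_{t'})$. Then

$$\hat z_t-z_t=\Xi_t+\sum_{t'<t}\big[\hat H^{t'}(b_{t'}+\hat z_{t'})-\hat H^{t'}(x_{t'})\big],$$

so $\|\hat z_T-z_T\|\le e^{3\kappa}\max_t\|\Xi_t\|$. The vectors

$$Y_l=\frac{T\|w\|_1}{q}\operatorname{sgn}(w_{j_l})h_{j_l}^{t_l}(x_{t_l})$$

are independent and have norm at most $A/q$. Their means are

$$\mathbb EY_l=T\int_{(l-1)/q}^{l/q}H^{\lfloor T\xi\rfloor}(x_{\lfloor T\xi\rfloor})\,d\xi.$$

Let $M_n=\sum_{l\le n}(Y_l-\mathbb EY_l)$. Doob's inequality gives $\mathbb E\max_n\|M_n\|\le2A/\sqrt q$.

We have $t_l<t$ exactly when $\xi_l<t/T$, and at most one sampling interval straddles $t/T$. Thus $\|\Xi_t-M_{\lfloor qt/T\rfloor}\|\le2A/q$, and $\mathbb E\max_t\|\Xi_t\|\le4A/\sqrt q$. ∎

### A.2 Bias of a Sparse Request

Fix $\mathcal F$ with $a_{\mathcal F}\le\alpha\le1/2$. Let $\hat\mu_n$ be the empirical distribution of $n$ independent draws $I_1,\dots,I_n$ from the distribution $\mu$ in (5). Put

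$$\zeta=w(\hat\mu_n)-\bar a=-\frac\tau n\sum_{l=1}^n(e_{I_l}-\mu),$$

where $e_i$ is a standard basis vector. The norm $\|\zeta\|_1$ need not decay with $n$ uniformly in $N$. We instead use cancellation in multilinear expressions.

A *form of degree $r\ge1$ and size $M$* is an expression

$$V=\sum_{i_1,\dots,i_r}K(i_1,\dots,i_r)\,\zeta_{i_1}\cdots\zeta_{i_r},$$

whose coefficients are deterministic scalars or vectors, independent of $n$, with norm at most $M$.

**Lemma 7.** *For such a form, $\mathbb EV$ is a polynomial in $1/n$ of degree at most $r-1$ with zero constant term. For every integer $p\ge1$,*

$$(\mathbb E\|V\|^{2p})^{1/(2p)}\le C_{r,p}\,M(\tau/\sqrt n)^r.$$

*Proof.* Expand $V$ as $(-\tau/n)^r$ times a sum over $(l_1,\dots,l_r)\in\{1,\dots,n\}^r$. Each summand has norm at most $2^rM$, because $\|e_i-\mu\|_1\le2$. Its expectation depends only on the partition of $\{1,\dots,r\}$ that records which indices coincide. It vanishes if that partition has a singleton block.

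A partition with $b$ blocks occurs $n(n-1)\cdots(n-b+1)$ times, and only $1\le b\le r/2$ contributes. This proves the first claim and gives $\|\mathbb EV\|\le C_rM(\tau/\sqrt n)^r$.

Apply this last bound to $\|V\|^{2p}$, which is a scalar form of degree $2pr$ and size $M^{2p}$. ∎

**Lemma 8.** *There are vectors $\beta_1,\dots,\beta_{s-1}$, independent of $n$, such that for all $n\ge1$,*

$$\Big\|\mathbb Ez_T(w(\hat\mu_n))-z_T(\bar a)-\sum_{j=1}^{s-1}\beta_jn^{-j}\Big\|\le C\Lambda(\alpha/\sqrt n)^s.$$

*Proof.* Put $\bar\theta_t=\theta_t^{\bar a}$ and $y_t=\theta_t^{\bar a+\zeta}-\bar\theta_t$. Since $b_T$ is affine and $\mathbb E\zeta=0$,

$$\mathbb Ez_T(w(\hat\mu_n))-z_T(\bar a)=\mathbb Ey_T.$$

We have $y_0=0$ and $y_{t+1}=y_t+V_t+\Gamma_t(y_t)$, where

$$V_t=\sum_i\zeta_i\Delta_i^t(\bar\theta_t),\qquad \Gamma_t(y)=\sum_i(\bar a_i+\zeta_i)\big[\Delta_i^t(\bar\theta_t+y)-\Delta_i^t(\bar\theta_t)\big].$$

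The map $\Gamma_t$ is $3L$-Lipschitz for every outcome.

*A polynomial approximation.* Let

$$Q_t(y)=\sum_i(\bar a_i+\zeta_i)\sum_{j=1}^{s-1}\frac1{j!}D^j\Delta_i^t(\bar\theta_t)[y^{\otimes j}].$$

Define polynomials in $\zeta$ by

$$P_0=0,\qquad P_{t+1}=P_t+V_t+[Q_t(P_t)]_{<s},$$

where the bracket keeps the terms of degree less than $s$. For $s=1$, we have $Q_t=0$. Write $P_t^{(r)}$ for the part of degree $r$, where $1\le r\le\max\{1,s-1\}$.

We show by induction on $r$ that $P_t^{(r)}$ is a form of size $CR$ for all $t\le T$. Applying $D^j\Delta_i^t(\bar\theta_t)$ to $j$ forms of size $CR$ gives a form of size $LR^{1-j}(CR)^j$, which is at most a constant times $LR$. Averaging over $i$ with weights $\bar a_i$ preserves this size. Summing against $\zeta_i$ also preserves it, and raises the degree by one.

In the degree-$r$ part of $Q_t(P_t)$, the form $P_t^{(r)}$ can occur only through $\sum_i\bar a_iD\Delta_i^t(\bar\theta_t)[P_t^{(r)}]$. Every other term uses parts of lower degree. We may therefore choose sizes satisfying

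$$M_{t+1}^{(r)}\le(1+L)M_t^{(r)}+g\mathbf 1[r=1]+CLR,\qquad M_0^{(r)}=0.$$

This gives $M_t^{(r)}\le e^\kappa(1+C\kappa)R$ and completes the induction.

*The residual.* By the same size calculation, the discarded part $[Q_t(P_t)]_{\ge s}$ is a sum of at most $C$ forms. Each has size $CLR$ and degree between $s$ and $s^2$. Since $\tau\le\min\{1,2\alpha\}$, Lemma 7 yields

$$\mathbb E\|P_t\|^s\le CR^s(\alpha/\sqrt n)^s,\qquad \mathbb E\|[Q_t(P_t)]_{\ge s}\|\le CLR(\alpha/\sqrt n)^s.$$

Let $\rho_t=P_t+V_t+\Gamma_t(P_t)-P_{t+1}$. By (9),

$$\|\rho_t\|\le3LR^{1-s}\|P_t\|^s+\|[Q_t(P_t)]_{\ge s}\|.$$

Hence $\mathbb E\|\rho_t\|\le CLR(\alpha/\sqrt n)^s$. Also $\|y_{t+1}-P_{t+1}\|\le(1+3L)\|y_t-P_t\|+\|\rho_t\|$, so

$$\mathbb E\|y_T-P_T\|\le e^{3\kappa}\sum_{t<T}\mathbb E\|\rho_t\|\le C\Lambda(\alpha/\sqrt n)^s.$$

Finally, Lemma 7 shows that $\mathbb EP_T=\sum_{j=1}^{s-1}\beta_jn^{-j}$ with coefficients independent of $n$. ∎

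### A.3 The Shadow Correction

**Lemma 9.** *If $a_{\mathcal F}\le\alpha\le1/2$, then $E_{\mathcal F}^{\rm sh}$ is an average of $J$ independent and identically distributed vectors of norm at most $C\Lambda\alpha^{1-sm}$. Its bias satisfies*

$$\|\mathbb EE_{\mathcal F}^{\rm sh}-z_T(\bar a)\|\le C\Lambda\big[(\alpha/\sqrt m)^s+\alpha/\sqrt q\big].$$

*Proof.* Each likelihood ratio in (6) is at most $\alpha^{-sm}$, so Lemma 6 gives the norm bound. Changing measure and applying Lemma 6 conditionally on the tuple gives

$$\Big\|\mathbb EE_{\mathcal F}^{\rm sh}-\sum_{l=1}^s\gamma_l\,\mathbb Ez_T(w(\hat\mu_{lm}))\Big\|\le C\Lambda\alpha/\sqrt q.$$

The $\gamma_l$ are the Lagrange weights for evaluating at zero a polynomial given at $1,1/2,\dots,1/s$. Thus $\sum_l\gamma_l=1$ and $\sum_l\gamma_ll^{-j}=0$ for $1\le j<s$. Applying Lemma 8 with $n=lm$ cancels every $\beta_j$ and proves the claim. ∎

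### A.4 The Tree Correction

**Lemma 10.** *Let $s\ge2$. A call to Node$(T)$ makes at most $2^s$ probes in expectation. If $a_{\mathcal F}\le\alpha_0$ and $J'\ge1$, then*

$$\big(\mathbb E\|E_{\mathcal F}^{\rm tr}-z_T(\bar a)\|^2\big)^{1/2}\le C\Lambda\big(\sqrt{a_{\mathcal F}/J'}+a_{\mathcal F}^s\big).$$

*Proof.* We first analyze exact derivatives.

*Variance.* Let $v_t$ and $n_t$ denote $\mathbb E\|\omega Z\|^2/R^2$ for Tree$(t)$ and Node$(t)$, respectively. We have

$$\sum_ia_i(\varrho_i-1)^2=\frac{a_{\mathcal F}}{1-a_{\mathcal F}}\le2a_{\mathcal F},\qquad \sum_ia_i\varrho_i^2\le2.$$

The derivative bounds and the conditional independence of the children give

$$v_t\le4a_{\mathcal F}+2s\,n_t,\qquad n_t\le2sTL^2\sum_{t'<t}\sum_{r=1}^{s-1}v_{t'}^r.$$

As long as all earlier $v_{t'}$ are at most one, $v_t\le4a_{\mathcal F}+4s^3TL^2\sum_{t'<t}v_{t'}$. Induction and Grönwall's inequality give

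$$v_t\le4a_{\mathcal F}e^{4s^3\kappa^2}\le1\qquad(t\le T).$$

Consequently $R^2n_T\le C(LTR)^2a_{\mathcal F}=C\Lambda^2a_{\mathcal F}$.

*Bias.* Let $\tilde x_t$ and $\tilde z_t$ be the means of $\omega Z$ for Tree$(t)$ and Node$(t)$. By independence and multilinearity,

$$\tilde x_t=b_t(\bar a)+\tilde z_t,\qquad \tilde z_t=\sum_{t'<t}\Pi_{t'}(\tilde x_{t'}),\qquad \Pi_t(x)=\sum_j\bar a_j\sum_{r=1}^{s-1}\frac1{r!}D^r\Delta_j^t(\theta_t)[x^{\otimes r}].$$

The polynomial $\Pi_t$ is $eL$-Lipschitz on the ball of radius $R$. We have $\|\tilde x_t\|\le R\sqrt{v_t}\le R$.

Since $\|\bar a-a\|_1=2a_{\mathcal F}$, Grönwall's inequality applied to (1) shows that $x_t=\theta_t^{\bar a}-\theta_t$ satisfies $\|x_t\|\le2e^\kappa a_{\mathcal F}R\le R$. Comparing with (1) and using (9),

$$\|\tilde z_t-z_t(\bar a)\|\le C\Lambda a_{\mathcal F}^s+eL\sum_{t'<t}\|\tilde z_{t'}-z_{t'}(\bar a)\|.$$

The bias is therefore at most $C\Lambda a_{\mathcal F}^s$. Averaging $J'$ independent copies gives the stated bound.

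*Finite differences.* Replace $D^r\Delta(\theta)[Z_1,\dots,Z_r]$ by

$$\epsilon^{-r}\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\Delta\Big(\theta+\epsilon\sum_{l\in I}Z_l\Big)=\int_{[0,1]^r}D^r\Delta\Big(\theta+\epsilon\sum_l\lambda_lZ_l\Big)[Z_1,\dots,Z_r]\,d\lambda.$$

This changes it by at most $\epsilon LR^{-r}\big(\sum_l\|Z_l\|\big)\prod_l\|Z_l\|$.

Rounds strictly decrease along each branch, so there are finitely many possible trees. By induction over a tree, its root vector converges to the exact one as $\epsilon\to0$, uniformly over instances satisfying Assumption 1. The scalars take finitely many values and do not depend on the update maps. We can thus fix $\epsilon>0$ from the public parameters so that every product $\omega Z$ at a root changes by at most $\Lambda(\min_ia_i)^s\le\Lambda a_{\mathcal F}^s$.

*Cost.* Each Node call directly generates at most $p(s-1)\le1/2$ further Node calls in expectation. The expected total number of Node calls is at most two, and each uses at most $2^{s-1}$ probes. ∎

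### A.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Shadow pools exist only if $B\ge2^{12}$, and there are at most $\log_2B/(12s)$ levels. Each level uses $sJq\le4sB^{2/3}$ probes. The total is at most $\frac13B^{2/3}\log_2B\le B/2$. By Lemma 10, the trees use at most $B/2$ probes in expectation. Each shadow run and each tree stores one vector, so at most $B$ vectors are stored.

Suppose rule 1 applies. Then $B>1/a_{\mathcal F}$, $m\ge1$, and $\alpha^{-sm}\le B^{1/12}$. By (2), (3), and Lemma 9,

$$\mathrm{err}(\mathcal F)\le C\Lambda\big[(\alpha/\sqrt m)^s+\alpha q^{-1/2}+\alpha^{1-sm}J^{-1/2}\big].$$

Each of the last two terms in brackets is at most

$$B^{-1/12}\le\alpha^{sm}\le(\alpha/\sqrt m)^s,$$

where we used $\alpha^{m-1}\le2^{1-m}\le m^{-1/2}$. Since $\alpha<2a_{\mathcal F}$ and $m\ge\ln B/(24s\ln(1/a_{\mathcal F}))$, the claim follows.

Otherwise $B<\alpha^{-12s}\le a_{\mathcal F}^{-12s}$. If also $B>1/a_{\mathcal F}$, then

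$$\varphi_s(a_{\mathcal F},B)\ge\sqrt{a_{\mathcal F}/B}+(12s)^{-s/2}a_{\mathcal F}^s.\tag{10}$$

Under rule 2, we have $B>2^{s+2}$ and so $J'\ge B/2^{s+2}$. Lemma 10 and (10) give the claim.

Under rule 3, Lemma 6 with $w=\bar a$ bounds the error by $C\Lambda a_{\mathcal F}$. This suffices if $B\le1/a_{\mathcal F}$. In the remaining cases, $s=1$ or $a_{\mathcal F}>\alpha_0$. Then $a_{\mathcal F}\le Ca_{\mathcal F}^s$, and (10) applies. ∎

*Proof of Corollary 2.* The bound under rule 3 is deterministic. Under rule 1, the correction averages $JK$ independent vectors of norm at most $M=C\Lambda\alpha^{1-m}$. Its expected distance from its mean is at most $M/\sqrt{JK}$. Changing one vector changes that distance by at most $2M/(JK)$.

McDiarmid's inequality therefore bounds the distance by

$$M(1+\sqrt{2K})/\sqrt{JK}\le3M/\sqrt J,$$

except with probability $e^{-K}$. There are at most $2^N$ requests, and $2^Ne^{-K}\le\delta$. The rest of the calculation is as in Theorem 1. ∎

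## B Proof of Theorem 4

We place a prior on instances and bound the squared error averaged over the prior and a family of requests. This average is at most the worst-case squared error. The scheme's coins are independent of the instance, and we condition on them together with its observations.

### B.1 Common Construction

Put $n=\lfloor1/(2\alpha)\rfloor$. Then $n\ge16$ and $n\ge1/(4\alpha)\ge\alpha^{-1/2}$. Set $\theta_0=0$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$.

Both constructions place at most $N/2$ clients in groups of a common size $k'$. Each group $l$ has its own standard basis vector $e_l$, and its members receive $v_i=-e_l$. The other $N_0\ge N/2$ clients are never removed, and they receive $v_i=(k'/N_0)\sum_le_l$. Thus $\|v_i\|\le1$ and $\sum_iv_i=0$. Removing a set $S$ of groups gives

$$\sum_i\bar a_iv_i=\frac{k'}{N-|S|k'}\sum_{l\in S}e_l.\tag{11}$$

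In both constructions $\Delta_i^t(0)=gv_i/2$. The original run stays at zero, so its trace reveals nothing about the hidden parameters.

### B.2 The Polynomial Term

*Proof of (a).* Since $NT\ge64$ and $\mathcal E_s$ is nonincreasing in $B$, we may assume $B\ge1/\alpha$. Use $n$ groups of size $k$. Write $\theta=(x,y)\in\mathbb R^n\times\mathbb R^n$ and leave any other coordinates unused.

*The instance.* Consider the pairs $(j,t)$ for which $j$ is ungrouped and $\lceil T/2\rceil\le t<T$. There are at least $NT/6$ of them. Put $K=\lceil2B/n\rceil$, so that $K\le9\alpha B\le NT/6$. Divide the pairs into $K$ blocks, each with at least $NT/(12K)$ members.

Give block $r$ an independent Haar-distributed orthogonal $n\times n$ matrix $O_r$. Let $\psi(x)=\chi(\|x\|^2/R^2)\,x$. For a pair $(j,t)$ in block $r$, set

$$\Delta_j^t(x,y)=\big(gv_j/2,\ c_1L\,O_r\psi(x)\big).$$

For all other pairs, set $\Delta_j^t=(gv_j/2,0)$. We have $\|D^j\psi\|\le CR^{1-j}$ for $0\le j\le s$, independently of $n$, and $LR\le\kappa g$. Assumption 1 therefore holds for a small constant $c_1$.

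*The targets.* Remove group $l$, and put $\tau=k/(N-k)\ge\alpha$. By (11), the retained run has $x_t=\tau gt\,e_l/2$, and $\psi(x_t)=x_t$. Hence

$$y_T=\tfrac12c_1Lg\tau\sum_{r=1}^K\pi_rO_re_l,\qquad \pi_r=\sum_{(j,t)\text{ in block }r}\frac t{N-k}\ge\frac{T^2}{24K}.$$

*The information in the probes.* A probe reveals at most one product of one $O_r$ with a vector known to the scheme. Let $\mathcal V_r$ be the span of the vectors on which $O_r$ has been evaluated. Then $\mathbb E\sum_r\dim\mathcal V_r\le B$.

By induction on the probes, the matrices remain independent given the transcript. Each is uniform among the orthogonal matrices with the observed restriction to $\mathcal V_r$. This law is invariant under negating the action on $\mathcal V_r^\perp$. Thus the conditional mean of $O_r$ agrees with $O_r$ on $\mathcal V_r$ and vanishes on $\mathcal V_r^\perp$. Its conditional variance in Frobenius norm is $n-\dim\mathcal V_r$.

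The conditional mean minimizes squared error. Summed over the $n$ requests, the mean squared error is therefore at least

$$\frac{c\,\alpha^2\Lambda^2}{K^2}\,\mathbb E\sum_r(n-\dim\mathcal V_r)\ge\frac{c\,\alpha^2\Lambda^2(Kn-B)}{K^2}\ge\frac{c\,\alpha^2\Lambda^2n}{2K}.$$

Dividing by $n$ and using $K\le9\alpha B$ proves (a). ∎

### B.3 The Logarithmic Term

*Proof of (b) and (c).* We construct many requests whose retained runs leave the origin in separated directions. An independent perturbation is hidden around each direction.

*Separated requests.* Put $m=\lceil16\ln B/\ln(1/\alpha)\rceil$. The hypotheses give

$$m\le k,\qquad m\le17\ln B/\ln(1/\alpha),\qquad 2mn\le d.$$

Use $mn$ groups of size $k'=\lfloor k/m\rfloor\ge k/(2m)$, indexed by $\{1,\dots,m\}\times\{1,\dots,n\}$. A word $u\in\{1,\dots,n\}^m$ specifies the request that removes the groups $(l,u_l)$ for $l\le m$. This request contains at most $k$ clients.

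At most $2^mn^{m/2}$ words lie at Hamming distance less than $m/2$ from a given word. Greedy selection gives a code with minimum distance at least $m/2$ and size at least

$$(\sqrt n/2)^m\ge n^{m/4}\ge\alpha^{-m/8}\ge B^2.$$

Since $B\ge32$, we can keep a subcode $\mathcal C$ with $M=\lceil8B\rceil$ words. The unit vectors $e_u=m^{-1/2}\sum_le_{(l,u_l)}$ satisfy $\langle e_u,e_{u'}\rangle\le1/2$ for distinct $u,u'\in\mathcal C$. By (11), request $u$ gives

$$\frac g2\sum_i\bar a_iv_i=R\delta\,e_u,\qquad\text{where}\quad \delta T=\frac{k'\sqrt m}{2(N-mk')}\in\Big[\frac\alpha{4\sqrt m},\frac\alpha{\sqrt m}\Big].\tag{12}$$

*Convex losses.* There are $d'=d-mn\ge d/2$ unused coordinates. For each $u\in\mathcal C$, independently draw a unit vector $\sigma_u$ on these coordinates, with independent uniform entries $\pm1/\sqrt{d'}$.

Fix a smooth function $\chi_1$ that equals zero on $(-\infty,0.9]$ and one on $[0.95,\infty)$. Define $\Phi(0)=0$ and, for $x\ne0$,

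$$\Phi(x)=\chi(\|x\|^2)\sum_{u\in\mathcal C}\langle x,\sigma_u\rangle\langle x,e_u\rangle^s\,\chi_1\Big(\frac{\langle x,e_u\rangle}{\|x\|}\Big).$$

Summand $u$ is supported in a closed cone around $e_u$ of half-angle $\arccos0.9<\pi/6$. These cones meet only at the origin.

Each summand is positively homogeneous of degree $s+1$ and smooth away from zero. On the unit sphere, its derivatives up to order $s+1$ are bounded independently of the dimension. Its $j$th derivative therefore has norm at most $C\|x\|^{s+1-j}$ for $j\le s+1$. By disjointness and the cutoff, $\Phi$ is $C^s$, and its derivatives up to order $s$ are bounded by $C$ and $C$-Lipschitz. Also $\nabla\Phi(0)=0$.

Let $H(x)=\int_0^{\|x\|}\rho(r)\,dr$, where $\rho$ is smooth and nondecreasing, equals $r$ on $[0,2]$, and is constant on $[3,\infty)$. Then $H$ is convex, and its derivatives of orders $1,\dots,s+1$ have dimension-free bounds. It equals $\|x\|^2/2$ on a neighborhood of the support of $\Phi$. Hence $\Psi=H-c_2\Phi$ is convex for a small constant $c_2\in(0,1]$.

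With $\lambda=c_1L$, define

$$\eta f_i(\theta)=\lambda R^2\Psi(\theta/R)-\tfrac g2\langle v_i,\theta\rangle,\qquad \Delta_i^t(\theta)=-\eta\nabla f_i(\theta)=\tfrac g2v_i-\lambda R\,\nabla\Psi(\theta/R).$$

Choose the constant $c_1$ small enough that Assumption 1 holds and $\lambda T\le1/(8s)$.

*The targets.* We claim that the retained run for request $u$ equals $R(X_te_u+Y_t\sigma_u)$, with

$$\delta t/2\le X_t\le2\delta t,\qquad 0\le Y_t\le X_t/4.\tag{13}$$

This holds at $t=0$. Whenever it holds, we have $X_t\le1/16$ by (12). The point $X_te_u+Y_t\sigma_u$ is then either zero or has cosine at least $4/\sqrt{17}>0.95$ with $e_u$. In the latter case, both cutoffs equal one nearby. In either case the next step is

$$X_{t+1}=(1-\lambda)X_t+\delta+c_2\lambda sY_tX_t^{s-1},\qquad Y_{t+1}=(1-\lambda)Y_t+c_2\lambda X_t^s.\tag{14}$$

If (13) holds before time $t$, summing (14) gives

$$0\le Y_t\le\lambda\delta t^2\le\delta t/8,\qquad |X_t-\delta t|\le(1+s/4)\lambda\delta t^2\le\delta t/2.$$

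These inequalities imply (13) at time $t$, which proves the claim.

The recursion (14) does not depend on $u$ or the hidden vectors. The last $d'$ coordinates of the retrained model are therefore $A\sigma_u$ for a deterministic number $A=RY_T$. Since $T\ge2$,

$$A\ge R(1-\lambda T)\,c_2\lambda\sum_{t<T}(\delta t/2)^s\ge c\Lambda(\alpha/\sqrt m)^s.\tag{15}$$

Because $m\le17\ln B/\ln(1/\alpha)$, it remains to show that the average squared error is at least a constant times $A^2$.

*Limited probes.* The answer to a probe depends on at most one $\sigma_u$, and the probe point determines which one. Reveal that entire vector to the scheme. At most $B\le M/8$ vectors are revealed in expectation. Given the enlarged transcript, each unrevealed vector still has mean zero and norm one. The mean squared error, averaged over $u\in\mathcal C$, is thus at least $7A^2/8$. This proves (b).

*Limited storage.* Let $W$ be the stored string, and let $\varepsilon_{u,j}=\sqrt{d'}\,\sigma_{u,j}$ be the $Md'$ hidden signs. They are independent, so their mutual informations with $W$, in nats, satisfy

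$$\sum_{u,j}I(\varepsilon_{u,j};W)\le Bd\ln2.$$

Pinsker's inequality gives $\mathbb E\big[\mathbb E[\varepsilon_{u,j}\mid W]^2\big]\le2I(\varepsilon_{u,j};W)$. The mean squared error, averaged over $u$, is therefore at least

$$A^2\Big(1-\frac{2Bd\ln2}{Md'}\Big)\ge A^2\Big(1-\frac{\ln2}2\Big)\ge\frac{A^2}2.$$

This proves (c). ∎

## C Discussion

**Range of optimality.** The lower bounds require the stated dimensions and budgets. Some upper limit on $B$ is necessary, because a large enough budget permits exact retraining for every request. We do not determine the minimax rate near that limit or in low dimension.

**Constants and implementation.** This paper is theoretical and reports no experiments. The constants grow rapidly with $s$ and $\kappa$, and the threshold $B\ge\alpha^{-12s}$ is not optimized. The slow logarithmic decay is forced by Theorem 4. Fixed-point rounding adds a separate error, and the finite differences in Stage 2 require sufficient precision.

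**Certification and privacy.** As in zkFU, the accuracy guarantee concerns the distance of the seed to retraining in an honest run. For PCS, honesty includes correct probe points and answers. The guarantee does not assert distributional indistinguishability or cover a later recovery stage. Probe points also reveal linear combinations of earlier updates to the probed client, and the certificate does not hide this information.
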